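\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The complier causal hazard ratio under unrestricted censoring:\\ how many dropouts must be traced?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the effect of an endogenous binary treatment on a duration when subjects may drop out for any reason. We assume a monotone binary instrument with known assignment probabilities, bounded covariates and coefficients, and proportional hazards among compliers. Censoring is not modeled. Instead, the outcomes of $m$ dropouts in a sample of size $n$ can be traced. We construct a confidence interval for the complier causal hazard ratio that has finite-sample coverage under every censoring mechanism. Call a distribution nondegenerate if, in essence, the densities of failure, of dropout and of failure after dropout are bounded above and below. At every such distribution, the expected length of the interval is of order $m^{-1}+(nm)^{-1/4}$, and no sequential tracing design gives a valid interval of smaller order. Tracing a simple random sample of dropouts gains at most a logarithmic factor over $m^{-1/2}$. When $n^{1/3}\ll m\ll n$, the densities have limits at time zero and the complier share is bounded below, we find the exact efficiency bound over all designs and regular estimators. Without covariates it has a closed form, and the optimal tracing probability decays exponentially in the dropout time. If traced subjects respond selectively, with a known lower bound on their response probability, a valid interval of length $m^{-1}+n^{-1/3}$ is still available at nondegenerate distributions.
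\end{abstract}

\section{Introduction}

A randomized study of a duration $T$ can be compromised in two ways. Subjects may refuse their assigned treatment, and they may leave the study at a time $C$ that is related to $T$. The assignment is an instrument that solves the first problem for the compliers \citep{IA94,Abadie03}. It does not solve the second, because the data do not reveal what happens after dropout \citep{Tsiatis75}. \citet{CBV25} address both problems. They identify the complier causal hazard ratio (CCHR) by combining proportional hazards for $T$ with a parametric distribution for $C$ and a parametric copula. They also require that the assignment affect $C$ only through the treatment. Their conclusions therefore rest on a model for the censoring mechanism, about which investigators usually know little. This paper asks how much extra data is needed to do without that model.

The extra data are the outcomes of some dropouts, recovered by a home visit, a further interview or a search of records. Such tracing is used, for example, to evaluate HIV treatment programs \citep{An09}. It is expensive, so the number $m$ of traced subjects is typically far below the sample size $n$. Since the traced subjects are the only source of information on the dropouts, one expects an error of order $m^{-1/2}$, however large $n$ is. We show that for a hazard ratio this is too pessimistic. Under proportional hazards and bounds on the relevant densities, a well-chosen design has an effective sample size of order
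\[
\min\{m^2,\sqrt{nm}\}
\]
instead of $m$. The density bounds are needed only for precision. The confidence interval remains valid when they fail.

\subsection{Related literature}

One line of work obtains identification by restricting the dependence between $T$ and $C$. Parametric copulas with an unknown parameter are used by \citet{CV23}, \citet{DV24} and \citet{CBV25}. \citet{Tedesco26} identifies an unspecified Archimedean copula from an excluded covariate, and \citet{SLW26} identify ratios of covariate effects without choosing a copula family. When censoring is left unrestricted, the coefficients of a Cox model can only be bounded \citep{WBV25}. Many identification proofs, from \citet{HH89} to \citet{CBV25}, examine durations close to zero. We borrow this idea and use it to decide whom to trace. Identification at a boundary is known to produce rates slower than $n^{-1/2}$ \citep{AS98}.

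A second line of work concerns double sampling, which goes back to \citet{Neyman38} and \citet{HH46}. It was applied to informative censoring by \citet{BWP93} and \citet{FR01}. \citet{An14} choose sampling probabilities across patient profiles in order to estimate survival probabilities, and \citet{QFY19} study semiparametric estimation in such designs. \citet{Coppock17} derive bounds for the case where some of the traced subjects do not respond. These are the closest precedents for our design problem. The errors of their estimators are of order $m^{-1/2}$, and we are not aware of earlier results giving a faster rate or an efficiency bound for a hazard ratio when $m/n\to0$.

Several of our tools are standard. Complier weights were combined with the Cox score by \citet{Kianian21}, and comparisons within pairs are due to \citet{HP74}. The term $m^{-1}$ has the same origin as the ``rule of three'' for events that are never observed \citep{HL83}. Our lower bounds use the two-point argument of \citet{Low97} and the chain rule for adaptive sampling, as in \citet{KCG16}. Efficiency bounds over adaptive designs at the parametric rate are given by \citet{Armstrong22}, and the use of convex duality to find a hardest submodel follows \citet{Donoho94}.

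\subsection{Approach}

The following heuristic explains the rate. Under proportional hazards, the CCHR can be learned from the first $N$ exits from the study, with a sampling error of order $N^{-1/2}$. A dropout distorts this comparison mainly by failing before the $N$th exit. If the hazard after dropout is bounded, this has probability of order $N/n$. Tracing $m$ early dropouts determines such a probability up to $\{N/(nm)\}^{1/2}+m^{-1}$, without any prior knowledge that it is small. The best choice is $N\asymp\sqrt{nm}$.

Throughout, we assume a monotone instrument with known assignment probabilities, bounded covariates and coefficients, and a Cox model for the compliers. Nondegeneracy is defined in Condition \ref{C2} below. Our contributions are as follows.
\begin{enumerate}[label=(\roman*)]
\item We give an interval with finite-sample coverage under arbitrary censoring, which may even depend directly on the instrument. At each nondegenerate distribution its expected length is of order $m^{-1}+(nm)^{-1/4}$, and this order is optimal over all sequential designs. For instance, a length of order $n^{-1/3}$ takes $n^{1/3}$ traces, whereas simple random tracing takes at least $n^{2/3}/\log n$, up to constants.
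\item Suppose that response to tracing depends arbitrarily on the outcome, subject to a known positive lower bound on its probability. At nondegenerate distributions we obtain the order $m^{-1}+n^{-1/3}$. This is optimal when the true response probabilities stay away from the lower bound and from one.
\item Suppose that $n^{1/3}\ll m\ll n$, that the distribution is nondegenerate with densities that have limits at zero, and that the complier share is bounded below. We determine the smallest asymptotic variance over all designs and regular estimators. Suitably tuned weighted Cox estimators come arbitrarily close to it. Without covariates, the bound and the optimal design are explicit.
\end{enumerate}
These gains use proportional hazards in an essential way. If the hazard ratio changes over time, the procedures describe only the early part of follow-up.

\subsection{Outline}

Section \ref{sec:model} describes the model and the tracing designs. Section \ref{sec:ident} gives the identifying moment condition, and Section \ref{sec:est} defines the procedures. The theorems are stated in Section \ref{sec:prop}. All proofs are in the Supplementary Material that follows the main text.

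\section{The model}\label{sec:model}

Let $W$ be a binary instrument, $Z$ a binary treatment and $X$ a vector of covariates, possibly empty. Write $V=(Z,X^\top)^\top\in\mathbb{R}^d$, and call $S=(W,Z,X)$ the \emph{cell} of a subject. Follow-up has a common administrative end, which we scale to $1$. In the first phase we observe, for $n$ independent and identically distributed subjects, the cell $S$, the exit time $Y=\min\{T,C,1\}$, and whether the subject is a \emph{dropout}, meaning that $C<\min\{T,1\}$. An exit before time $1$ that is not a dropout is an observed failure.

Tracing a dropout reveals $\min\{T,1\}$. A \emph{design} is any randomized rule that repeatedly either selects an untraced dropout or stops. It may use all first-phase data and the results of earlier traces.

\subsection{Potential outcomes}

Let $Z_w$ and $T_z$ be the potential treatments and durations, so that $Z=Z_W$ and $T=T_Z$. Let $G$ be the compliance type, with $G=co$ when $Z_1>Z_0$, and put $p=\PP(G=co)$. For a known constant $L\geq2$, we assume:
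\begin{enumerate}[label=(A\arabic*),series=A]
\item\label{A1} $(T_0,T_1,Z_0,Z_1)$ is independent of $W$ given $X$, and $Z_1\geq Z_0$ almost surely.
\item\label{A2} The function $\pi(X)=\PP(W=1\mid X)$ is known and takes values in $[1/L,1-1/L]$. Moreover, $|X|_\infty\leq L$.
\item\label{A3} We have $p>0$, and the covariance matrix of $V$ given $G=co$ is nonsingular.
\end{enumerate}

\subsection{Model specification}

The only model for the durations is the following.
\begin{enumerate}[label=(A\arabic*),resume=A]
\item\label{A4} There are $\theta=(\alpha,\beta^\top)^\top\in\Theta=[-L,L]^d$ and a continuous, strictly increasing function $\Lambda$ with $\Lambda(0)=0$ such that
\[
\PP(T_z>t\mid X,G=co)=\exp\{-\Lambda(t)e^{\alpha z+\beta^\top X}\},\qquad 0\leq t\leq1 .
\]
\end{enumerate}
The CCHR is $e^\alpha$, and we state all results for $\alpha$. Let $\mathcal P$ be the set of distributions that satisfy \ref{A1}--\ref{A4}. These assumptions do not involve $C$, which may depend on all other variables in any way. Fix $\delta\in(0,1/2)$. A confidence interval $I$ is \emph{valid} if it contains $\alpha$ with probability at least $1-\delta$ under every distribution in $\mathcal P$.

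The length $|I|$ will depend on the true distribution, in particular through
\[
\chi(t)=\PP(C<T<t\mid Y<t).
\]
This is the share of exits before $t$ that conceal a failure before $t$. The next two conditions are used only to evaluate precision.
\begin{enumerate}[label=(C\arabic*),series=C]
\item\label{C1} $\sup_{0<t\leq1}\PP(Y\leq t)/\Lambda(t)<\infty$.
\item\label{C2} The function $\Lambda$ has a density $\lambda$. Given $S=s$, observed failures have a sub-density $a(t\mid s)$ and dropouts have a sub-density $b(c\mid s)$ on $(0,1)$. Given also a dropout at time $c$, the duration has a sub-density $\gamma(t\mid c,s)$ on $(c,1)$. These four functions are bounded and bounded away from zero, and so are the remaining masses $1-\int_0^1(a+b)$ and $1-\int_c^1\gamma$. Finally, $\theta$ is interior to $\Theta$.
\end{enumerate}
Condition \ref{C1} says that early exits are not of a larger order than early failures of compliers. It excludes, for example, a mass of dropouts at time zero. We call a distribution in $\mathcal P$ \emph{nondegenerate} if it satisfies \ref{C2}. This implies \ref{C1} and $\sup_t\chi(t)/\PP(Y<t)<\infty$.

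The bounds in \ref{C2} hold if, within each compliance type, $T$ and $C$ have conditional hazards that are bounded above and below and are joined by a fixed copula whose density is positive and continuous on $[0,1)^2$. The independence copula has this property, as do the Frank, Joe and Clayton(180) copulas used by \citet{CBV25}.

\section{Identification}\label{sec:ident}

\subsection{Expectations for compliers}

Define the weight of \citet{Abadie03},
\[
\omega=1-\frac{Z(1-W)}{1-\pi(X)}-\frac{(1-Z)W}{\pi(X)} .
\]
It equals one for compliers. For other subjects it has mean zero given $(X,G,T_0,T_1)$, and these variables determine $(T,V)$. Hence, for every bounded function $F$,
\begin{equation}\label{abadie}
\E[\omega F(T,V)]=p\,\E[F(T,V)\mid G=co].
\end{equation}
We never apply \eqref{abadie} to a function of $C$. This is why no exclusion restriction for censoring is needed.

\subsection{A moment condition for the hazard ratio}

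For two independent subjects $i$ and $j$ and for $t\leq1$, let
\[
\psi_t(\vartheta)=\omega_i\omega_j(V_i-V_j)\left\{\one(T_i<T_j)-\frac{e^{\vartheta^\top V_i}}{e^{\vartheta^\top V_i}+e^{\vartheta^\top V_j}}\right\}\one(T_i\wedge T_j<t).
\]
Each coordinate of $\psi_t$ is bounded by $B=2L^3$ in absolute value.

\begin{lemma}\label{lem:moment}
Under Assumptions \ref{A1}--\ref{A4}, the mean $M_t(\vartheta)=\E\psi_t(\vartheta)$ satisfies $M_t(\theta)=0$. Moreover, there is a constant $c_0>0$ such that
\[
|M_t(\vartheta)|\geq c_0\{\Lambda(t)\wedge1\}\,|\vartheta-\theta|\qquad\text{for all }\vartheta\in\Theta,\ t\in[0,1].
\]
\end{lemma}

Thus any initial period identifies $\theta$, once the failures concealed in that period are accounted for. The first phase alone does not suffice. Section \ref{sup:lower} shows that every nondegenerate distribution shares its first-phase law with a member of $\mathcal P$ that has a different $\alpha$.

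\section{Estimation}\label{sec:est}

\subsection{A confidence interval for arbitrary censoring}\label{sec:ci}

Choose integers $1\leq k\leq N<\lfloor n/2\rfloor$. Form the pairs $(1,2),(3,4),\dots$, and order them by their first exit time $Y_i\wedge Y_j$, breaking ties with independent uniform variables. Keep the first $N$ pairs, and let $\hat t$ be the first exit time of pair number $N+1$.

Call a pair \emph{open} if its first exit time is below $\hat t$ and one of its members drops out at that time. For a pair that is not open, $\psi_{\hat t}$ can be computed from the first phase. Select $k$ of the $N$ pairs at random, and trace the dropouts in the selected pairs that are open. This takes at most $2k$ traces. Put
\begin{equation}\label{Mhat}
\hat M(\vartheta)=\frac1N\sum_{\text{kept, not open}}\psi_{\hat t}(\vartheta)+\frac1k\sum_{\text{selected, open}}\psi_{\hat t}(\vartheta).
\end{equation}
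Let $J$ be the number of selected open pairs in which a failure occurred before $\hat t$. Set
\[
\ell=\log\frac{4d+1}{\delta},\qquad r=B\left\{\sqrt{\frac{2\ell}{N}}+\frac{3\sqrt{\ell(J+\ell)}}{k}\right\}.
\]
We define $\hat I$ as the smallest closed interval that contains the first coordinate of every $\vartheta\in\Theta$ with $|\hat M(\vartheta)|_\infty\leq r$. An empty interval has length zero. The constants in $r$ are conservative, and we have not tried to optimize them.

\subsection{Nonresponse among traced subjects}\label{sec:nr}

Suppose now that each subject also carries a response indicator $R$. A trace reveals $R$, and it reveals $\min\{T,1\}$ only if $R=1$. We assume:
\begin{enumerate}[label=(A\arabic*),resume=A]
\item\label{A5} For a known $\rho\in(0,1)$, the probability that a dropout responds, given the first-phase record and $\min\{T,1\}$, is at least $\rho$.
\end{enumerate}
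We keep the design of Section \ref{sec:ci}. Let $J_R$ count the selected open pairs in which all dropouts respond and a failure occurred before $\hat t$. Define $\hat I_R$ like $\hat I$, but omit the second sum in \eqref{Mhat} and replace $r$ by
\[
r_R=B\left\{\sqrt{\frac{2\ell}{N}}+\frac{2(J_R+\ell)}{\rho^2k}\right\}.
\]
Here the traces serve only to bound the number of concealed failures. Nonresponse is considered only in this subsection and in Theorem \ref{thm:nr}.

\subsection{A weighted Cox estimator}\label{sec:cox}

To obtain the best constant, we compare all subjects with each other and allow general weights. Put
\[
h=\sqrt{m/n},\qquad\text{so that}\qquad nh=\sqrt{nm},\quad nh^2=m.
\]
Fix $U>0$ and suppose that $h$ is small. Let $q(u,s)$, for $u\in[0,U]$, be bounded and bounded away from zero. Let $H(u,v)\in\mathbb{R}^d$ be bounded and vanish for $u>U$.

A subject who drops out before $Uh$ is traced with probability $hq(C_i/h,S_i)$, independently of the others. The weight $\xi_i$ of such a subject is the reciprocal of this probability if traced, and zero otherwise. All other subjects have $\xi_i=1$. Define
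\[
\Psi_n(\vartheta)=\frac{1}{n(n-1)h}\sum_{i\neq j}\xi_i\xi_j\omega_i\omega_j\one(T_i<T_j\wedge Uh)\,e^{\vartheta^\top V_j}\big\{H(T_i/h,V_i)-H(T_i/h,V_j)\big\}.
\]
This is a weighted Cox score with the risk-set denominator cleared. It can be computed, because $T_i\wedge Uh$ is known whenever $\xi_i\neq0$.

Let $\check\Psi_n$ be the version of $\Psi_n$ with $H(u,v)=v\one(u\leq U)$, and let $\check\theta$ minimize $|\check\Psi_n|$ over $\Theta$. The estimator $\hat\alpha$ is the first coordinate of
\[
\hat\theta=\check\theta-\{\partial\Psi_n(\check\theta)\}^{-1}\Psi_n(\check\theta),
\]
where $\partial\Psi_n$ is the Jacobian matrix. If this matrix is singular, we set $\hat\theta=\check\theta$.

\section{Finite-sample and asymptotic properties}\label{sec:prop}

From now on, $K$ denotes a finite positive constant that may change from line to line. It may depend on the true distribution $P$ and on $L$, $\delta$ and $\rho$, but not on $n$, $m$, $k$ or $N$.

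\subsection{The optimal rate}

\begin{theorem}\label{thm:upper}
The interval $\hat I$ is valid for all $1\leq k\leq N<\lfloor n/2\rfloor$. If $P\in\mathcal P$ satisfies Condition \ref{C1}, then
\begin{equation}\label{length}
\E|\hat I|\leq K\left\{\frac1{\sqrt N}+\frac1k+\sqrt{\frac{\E\chi(\hat t)+N/n}{k}}\right\}.
\end{equation}
In particular, let $2\leq m\leq n/2$, $k=\lfloor m/2\rfloor$ and $N=\lfloor\sqrt{nm}/2\rfloor$. Then at most $m$ dropouts are traced, and:
\begin{enumerate}[label=(\arabic*)]
\item under \ref{C1}, $\E|\hat I|\leq Km^{-1/2}$;
\item under \ref{C1}, if $\lim_{t\downarrow0}\chi(t)=0$, then $\E|\hat I|=o(m^{-1/2})$ as $m\to\infty$ and $m/n\to0$;
\item under \ref{C2}, $\E|\hat I|\leq K\{m^{-1}+(nm)^{-1/4}\}$.
\end{enumerate}
\end{theorem}

The same procedure achieves all three bounds. Part (2) is related to the identification conditions of \citet{CBV25}, which require that $\PP(C\leq t\mid T=t,V,G=co)\to0$ as $t\downarrow0$. The analogous property of the whole population, $\PP(C\leq t\mid T=t)\to0$, implies $\chi(t)\to0$. With tracing, this property no longer has to be assumed. It shortens the interval when it holds, and its failure does not affect coverage.

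The next theorem holds at each nondegenerate distribution, and not only at a least favorable one.

\begin{theorem}\label{thm:lower}
Let $P\in\mathcal P$ satisfy Condition \ref{C2}, and let $1\leq m\leq n$.
\begin{enumerate}[label=(\arabic*)]
\item For every design whose expected number of traces under $P$ is at most $m$, and every valid interval $I$,
\[
\E|I|\geq K^{-1}\{m^{-1}+(nm)^{-1/4}\}.
\]
\item If each dropout is traced with probability at most $K_0m/n$ given the first-phase data, then every valid interval satisfies $\E|I|\geq K^{-1}\{m\log(en/m)\}^{-1/2}$, where $K$ also depends on $K_0$.
\end{enumerate}
\end{theorem}

Consider a nondegenerate distribution and a small target length $\eps$ that exceeds a large multiple of $n^{-1/2}$. By Theorems \ref{thm:upper} and \ref{thm:lower}, the necessary and sufficient number of traces is of order
\[
\frac1\eps+\frac{1}{n\eps^4}.
\]
In particular, the parametric rate requires tracing a positive fraction of the sample.

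\begin{theorem}\label{thm:nr}
In the setting of Section \ref{sec:nr}, call an interval valid if it has coverage at least $1-\delta$ whenever \ref{A1}--\ref{A5} hold. Let $2\leq m\leq n/2$.
\begin{enumerate}[label=(\arabic*)]
\item Take $N=\lfloor n^{2/3}/2\rfloor$ and $k=\lfloor m/2\rfloor\wedge N$. Then $\hat I_R$ is valid. Under \ref{C1},
\[
\E|\hat I_R|\leq K\{m^{-1}+n^{-1/3}+\E\chi(\hat t)\},
\]
and under \ref{C2} the last term can be omitted.
\item Suppose that \ref{C2} holds and that the response probabilities in \ref{A5} lie in a compact subset of $(\rho,1)$. For every design with at most $m$ expected traces, every valid interval satisfies $\E|I|\geq K^{-1}(m^{-1}+n^{-1/3})$.
\end{enumerate}
\end{theorem}

Under these conditions, selective response costs only a constant factor as long as $m\leq n^{1/3}$. Beyond that point, further traces do not improve the rate.

\subsection{The efficiency bound}

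In this subsection $m=m_n$ satisfies
\begin{equation}\label{regime}
m/n\to0,\qquad m^3/n\to\infty .
\end{equation}
Let $\kappa(v)=\PP(G=co\mid V=v,W=Z)$. We add one condition.
\begin{enumerate}[label=(C\arabic*),resume=C]
\item\label{C3} As $t\downarrow0$, the functions $\lambda(t)$, $a(t\mid s)$, $b(t\mid s)$ and $\gamma(t\mid c,s)$ converge to limits $\lambda_0$, $a_0(s)$, $b_0(s)$ and $\gamma_0(s)$, uniformly in $s$ and $c<t$. Moreover, $\kappa$ is bounded away from zero.
\end{enumerate}
Inside expectations we omit the argument $S$ of $a_0$, $b_0$ and $\gamma_0$.

A sequence $P_n\in\mathcal P$ \emph{approaches} $P$ if it has the same law of $(X,W,G)$, its parameter $\theta_n=(\alpha_n,\beta_n^\top)^\top$ converges to $\theta$, and its functions $\lambda,a,b,\gamma$ converge uniformly to those of $P$. A sequence of designs and estimators $\bar\alpha$ is \emph{regular} at $P$ if $(nm)^{1/4}(\bar\alpha-\alpha_n)$ has one and the same limit law under all sequences that approach $P$.

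For $H$ as in Section \ref{sec:cox}, put
\[
H^\circ(u,v)=H(u,v)-\frac{\E[\omega a_0H(u,V)]}{\E[\omega a_0]},\qquad
\Gamma=\int_0^U\E[\omega a_0H^\circ(u,V)V^\top]\,du .
\]
For a real function $F(u,v)$, write $\|F\|_c=\{\int_c^\infty F(u,V)^2du\}^{1/2}$, which is a function of $V$.

\begin{theorem}\label{thm:clt}
Let $P\in\mathcal P$ satisfy \ref{C2} and \ref{C3}, and let \eqref{regime} hold. Suppose that $\Gamma$ is nonsingular, and let $F$ be the first coordinate of $\Gamma^{-1}H^\circ$. Under every sequence approaching $P$, the design of Section \ref{sec:cox} uses $m\{\E\int_0^Ub_0\,q(c,S)\,dc+o_p(1)\}$ traces, and
\[
(nm)^{1/4}(\hat\alpha-\alpha_n)\xrightarrow{\ d\ }\mathcal N\left(0,\ \E\big[\omega^2a_0\|F\|_0^2\big]+\E\Big[\omega^2b_0\gamma_0\int_0^U\frac{\|F\|_c^2}{q(c,S)}\,dc\Big]\right).
\]
\end{theorem}

Let $\mathcal F$ be the set of bounded real functions $F(u,v)$ that vanish for large $u$ and satisfy
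\[
\E[\omega a_0F(u,V)]=0\ \text{ for all }u,\qquad \int_0^\infty\E[\omega a_0F(u,V)V]\,du=(1,0,\dots,0)^\top .
\]
Define
\[
\mathcal V(F)=\E\big[\omega^2a_0\|F\|_0^2\big]+\left(\E\Big[|\omega|\,b_0\sqrt{\gamma_0}\int_0^\infty\|F\|_c\,dc\Big]\right)^2,\qquad
\sigma^2=\inf_{F\in\mathcal F}\mathcal V(F).
\]

\begin{theorem}\label{thm:eff}
Let $P\in\mathcal P$ satisfy \ref{C2} and \ref{C3}, and let \eqref{regime} hold. Then $0<\sigma^2<\infty$, and the following statements hold.
\begin{enumerate}[label=(\arabic*)]
\item For all designs with at most $m$ traces, the limit law of every estimator that is regular at $P$ has variance at least $\sigma^2$.
\item For every $\eta>0$ there are $U$, $H$ and $q$, depending on $P$, such that the procedure of Section \ref{sec:cox}, stopped after $m$ traces, is regular at $P$ with a centered normal limit of variance at most $\sigma^2+\eta$.
\item Suppose that there are no covariates. Let $\pi_w=\PP(W=w)$ and $\varrho=(p\,\pi_W\lambda_0e^{\alpha Z})^{-1}$. Then
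\[
\sigma^2=\sigma_1\sigma_2,\qquad \sigma_1=\sqrt{\E[\varrho^2a_0]},\qquad \sigma_2=\E[\varrho\,b_0\sqrt{\gamma_0}].
\]
With $\zeta=\sigma_2/\sigma_1$, the bound is approached as $U\to\infty$ by
\[
H(u,z)=ze^{-\zeta u}\one(u\leq U),\qquad q(u,s)=\sigma_1^{-1}\varrho(s)\sqrt{\gamma_0(s)}\,e^{-\zeta u}.
\]
\end{enumerate}
\end{theorem}

In part (3), the weight given to a failure and the probability of tracing a dropout decay at the same exponential rate. The efficient tuning depends on $P$, so the efficiency statement is local, and we do not study data-driven tuning here. By Theorem \ref{thm:clt}, any other tuning with nonsingular $\Gamma$ changes only the asymptotic variance and the constant in the number of traces.

\appendix
\section*{Supplementary Material}

We shall use the following inequality for a smooth function $F$ on the box $\Theta$:
\begin{equation}\label{sob}
\sup_\Theta|F|\leq K\sum_{j\in\{0,1\}^d}\int_\Theta|\partial^jF| .
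\end{equation}
It follows by applying $\sup|F|\leq(2L)^{-1}\int|F|+\int|F'|$ in each coordinate in turn.

\section{Proofs of the upper bounds}

\begin{proof}[Proof of Lemma \ref{lem:moment}]
Compliers have $Z=W$. By \ref{A1} and \ref{A4}, their duration given $V$ has cumulative hazard $\Lambda(t)e^{\theta^\top V}$. Write $\mathrm{expit}(x)=e^x/(1+e^x)$. For two independent compliers,
\[
\PP(T_i<T_j\wedge t\mid V_i,V_j)=\mathrm{expit}\{\theta^\top(V_i-V_j)\}\,A_t,
\]
where
\[
A_t=\PP(T_i\wedge T_j<t\mid V_i,V_j)=1-\exp\{-\Lambda(t)(e^{\theta^\top V_i}+e^{\theta^\top V_j})\}.
\]
Apply \eqref{abadie} to each member of the pair. With $\E_{co}$ denoting expectation over independent compliers, this gives
\[
M_t(\vartheta)=p^2\,\E_{co}\Big[A_t(V_i-V_j)\big(\mathrm{expit}\{\theta^\top(V_i-V_j)\}-\mathrm{expit}\{\vartheta^\top(V_i-V_j)\}\big)\Big].
\]
Hence $M_t(\theta)=0$. Since $V$ and $\Theta$ are bounded, $A_t\geq K^{-1}\{\Lambda(t)\wedge1\}$, and the derivative of expit is bounded below on the relevant range. Therefore
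\[
(\theta-\vartheta)^\top M_t(\vartheta)\geq K^{-1}\{\Lambda(t)\wedge1\}\,\E_{co}\big[\{(\theta-\vartheta)^\top(V_i-V_j)\}^2\big].
\]
Assumption \ref{A3} and the Cauchy--Schwarz inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
\emph{Step 1: conditioning.} The pairs are ordered lexicographically by the key formed from the first exit time and the tie-breaker. The key has no atoms. Condition on the key of pair number $N+1$. Let $\mathcal E$ be the event that a generic pair has a smaller key, and let $Q=\PP(\mathcal E)$. The kept pairs, listed in random order, are then independent with the law of a pair given $\mathcal E$. We may take the selected pairs to be the first $k$ on this list. Unconditionally, $Q$ is a uniform order statistic, so that $\E Q=(N+1)/(\lfloor n/2\rfloor+1)\leq KN/n$.

We have
\[
\{T_i\wedge T_j<\hat t\}\subset\{Y_i\wedge Y_j<\hat t\}\subset\mathcal E\subset\{Y_i\wedge Y_j\leq\hat t\}.
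\]
Thus $\psi_{\hat t}$ vanishes outside $\mathcal E$, and the conditional mean of $\hat M(\vartheta)$ is $M_{\hat t}(\vartheta)/Q$. Moreover, $J$ is binomial with parameters $k$ and
\[
g=\PP(\text{open},\ T_i\wedge T_j<\hat t\mid\mathcal E).
\]

\emph{Step 2: coverage.} We use the inequalities of Hoeffding, Bernstein and Chernoff \citep[Chapter 2]{BLM13}. Take $\vartheta=\theta$ and one coordinate. The first term of \eqref{Mhat} is an average of $N$ independent variables bounded by $B$. Except with probability $2e^{-\ell}$, it is within $B\sqrt{2\ell/N}$ of its mean. The second term is an average of $k$ independent variables bounded by $B$, with second moment at most $B^2g$. Except with probability $2e^{-\ell}$, it is within $B(\sqrt{2gk\ell}+\ell)/k$ of its mean. Finally, except with probability $e^{-\ell}$, we have $J\geq gk-\sqrt{2gk\ell}\geq gk/2-\ell$, that is,
\begin{equation}\label{chernoff}
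gk\leq2(J+\ell).
\end{equation}
The two means add up to $M_{\hat t}(\theta)/Q=0$. A union bound gives $|\hat M(\theta)|_\infty\leq r$ with probability at least $1-(4d+1)e^{-\ell}=1-\delta$.

\emph{Step 3: length.} The derivatives of $\psi_{\hat t}$ that occur in \eqref{sob} are bounded, and they vanish unless $T_i\wedge T_j<\hat t$. The corresponding derivatives of $\hat M$ therefore have conditional standard deviation at most $K(N^{-1/2}+\sqrt{g/k})$. By \eqref{sob}, the same bound holds for the conditional mean of
\[
D_n=\sup_{\vartheta\in\Theta}|\hat M(\vartheta)-M_{\hat t}(\vartheta)/Q| .
\]
Condition \ref{C1} gives $Q\leq\min\{2\PP(Y\leq\hat t),1\}\leq K\{\Lambda(\hat t)\wedge1\}$. By Lemma \ref{lem:moment}, every $\vartheta$ with $|\hat M(\vartheta)|_\infty\leq r$ thus satisfies $|\vartheta-\theta|\leq K(r+D_n)$. Since $J$ has mean $gk$, the conditional mean of $|\hat I|$ is at most
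\[
K\big(N^{-1/2}+k^{-1}+\sqrt{g/k}\big).
\]

Consider an open pair with a failure before $\hat t$. Either a member has $C<T<\hat t$, or both members exit before $\hat t$. As $Q\geq\PP(Y<\hat t)$, it follows that
\begin{equation}\label{gbound}
g\leq\frac{2\PP(C<T<\hat t)+\PP(Y<\hat t)^2}{Q}\leq2\chi(\hat t)+Q .
\end{equation}
Taking expectations and using Jensen's inequality proves \eqref{length}.

\emph{Step 4: the three cases.} For the stated $k$ and $N$, the bound \eqref{length} becomes
\[
K\big[(nm)^{-1/4}+m^{-1}+\{\E\chi(\hat t)/m\}^{1/2}\big].
\]
Part (1) follows from $\chi\leq1$. In part (2), $\PP(Y<\hat t)\leq Q\to0$ in probability. Since $\PP(Y<t)>0$ for all $t>0$, we get $\hat t\to0$ in probability, and hence $\E\chi(\hat t)\to0$. In part (3), $\chi(\hat t)\leq K\PP(Y<\hat t)\leq KQ$, so that $\E\chi(\hat t)\leq KN/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nr}(1)]
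Condition as in the previous proof. Each coordinate of the mean of the first term of \eqref{Mhat} differs from that of $M_{\hat t}(\vartheta)/Q$ by at most $Bg$. The count $J_R$ is binomial with parameters $k$ and $g_R$, where $\rho^2g\leq g_R\leq g$ by \ref{A5} and the independence of subjects. As in \eqref{chernoff}, we have $g\leq2(J_R+\ell)/(\rho^2k)$ except with probability $e^{-\ell}$. Together with Hoeffding's inequality, this proves validity.

The argument of Step 3 bounds the conditional mean of $|\hat I_R|$ by $K(N^{-1/2}+k^{-1}+g)$. The result follows from \eqref{gbound} and $\E Q\leq Kn^{-1/3}$, together with $\chi(\hat t)\leq KQ$ under \ref{C2}.
\end{proof}

\section{Proofs of the lower bounds on length}\label{sup:lower}

Let $P$ be nondegenerate. For $v=(z,x)$, write $v^+=(z,z,x)$ and $v^-=(1-z,z,x)$ for the two cells with $V=v$. The cell $v^-$ contains only noncompliers. By \ref{A1}, their durations have the same law as those of the noncompliers in $v^+$. The density $f(t\mid s)$ of $T$ on $(0,1)$ therefore satisfies
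\begin{align}
f(t\mid s)&=a(t\mid s)+\int_0^tb(c\mid s)\gamma(t\mid c,s)\,dc,\label{cellf}\\
f(t\mid v^+)&=\kappa(v)f_{co}(t\mid v)+\{1-\kappa(v)\}f(t\mid v^-),\label{mix}
\end{align}
where $f_{co}(t\mid v)=\lambda(t)e^{\theta^\top v}\exp\{-\Lambda(t)e^{\theta^\top v}\}$. If the cell $v^-$ is empty, then $\kappa(v)=1$ and all terms involving $v^-$ are omitted.

\begin{lemma}\label{lem:alt}
Let $\tilde a,\tilde\gamma\geq0$ satisfy $\int_0^1(\tilde a+b)\leq1$ and $\int_c^1\tilde\gamma\leq1$, and define $\tilde f$ from $(\tilde a,b,\tilde\gamma)$ by \eqref{cellf}. Suppose that $\tilde f$ satisfies \eqref{mix} with the Cox density $\tilde f_{co}$ of some $\tilde\theta\in\Theta$ and some bounded $\tilde\lambda>0$. Then there is $\tilde P\in\mathcal P$ with parameter $\tilde\theta$, sub-densities $(\tilde a,b,\tilde\gamma)$, and the same law of $(X,W,G)$ as $P$.

For any design, the Kullback--Leibler divergence of the law of all collected data under $P$ relative to that under $\tilde P$ is
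\begin{equation}\label{chain}
\KL=n\,\KL_1+\E\sum_{i\text{ traced}}\KL_2(C_i,S_i).
\end{equation}
Here $\KL_1$ is the divergence for one first-phase record, $\KL_2(c,s)$ is the divergence for $\min\{T,1\}$ given a dropout at time $c$ in cell $s$, and the expectation is under $P$.
\end{lemma}

\begin{proof}
Generate the potential durations independently of $W$ given $(X,G)$. On $(0,1)$, use the density $\tilde f_{co}(\cdot\mid v)$ for compliers and $\tilde f(\cdot\mid v^-)$ for noncompliers, and put the remaining mass beyond $1$. By \eqref{mix}, $T$ then has density $\tilde f(\cdot\mid s)$ in each cell. The functions $(\tilde a,b,\tilde\gamma)$ define a joint law of $(\min\{T,1\},C)$ given $S$ with this same first margin, where we set $C=\infty$ for subjects who do not drop out. Draw $C$ from the resulting conditional law given $(\min\{T,1\},S)$. Assumptions \ref{A1}--\ref{A4} hold by construction.

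Given the first phase, the outcomes of different dropouts are independent. The design chooses its next subject without seeing that subject's outcome, and by the same rule under both laws. Hence \eqref{chain} follows from the chain rule for divergences, applied to at most $n$ successive traces.
\end{proof}

A divergence is the integral of $x\log(x/y)-x+y$, where $x$ and $y$ are the two densities. For $x,y>0$ we have
\begin{equation}\label{klpoint}
x\log\frac xy-x+y\leq\min\left\{\frac{(x-y)^2}{y},\ \frac{(x-y)^2}{2(x\wedge y)}\right\}.
\end{equation}
The first bound follows from $\log u\leq u-1$, and the second from Taylor's formula in $x$. If $y\geq x/2$, the first bound is at most $\min\{|x-y|,\,2(x-y)^2/x\}$.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: the alternative.} Let $\eps>0$ be small and let $t_0\in[0,1]$. Replace $\alpha$ by $\alpha+\eps$, and keep $\beta$ and $\lambda$. By \eqref{mix}, the required change in $f$ is
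\[
\Phi(t\mid v^+)=\kappa(v)\{\tilde f_{co}(t\mid v)-f_{co}(t\mid v)\},\qquad\Phi(t\mid v^-)=0 .
\]
The ratio $\tilde f_{co}/f_{co}$ equals $1$ when $z=0$, and $\exp\{\eps-(e^\eps-1)\Lambda(t)e^{\theta^\top v}\}$ when $z=1$. Hence $-K\eps t\leq\Phi(t\mid s)\leq K\eps$. We let the change be observed up to time $t_0$ and conceal it among the dropouts afterwards:
\begin{equation}\label{hide}
\tilde a=a+\Phi\,\one(t\leq t_0),\qquad
\tilde\gamma(t\mid c,s)=\gamma(t\mid c,s)+\frac{2c\,\Phi(t\mid s)}{t^2\,b(c\mid s)}\,\one(t>t_0).
\end{equation}
Since $\int_0^t2c\,t^{-2}dc=1$, we have $\tilde f=f+\Phi$. Uniformly in $t_0$, $c$ and $s$,
\begin{equation}\label{hidebounds}
\tilde\gamma-\gamma\geq-K\eps,\qquad\int_c^1|\tilde\gamma-\gamma|\,dt\leq K\eps,\qquad\int_c^1(\tilde\gamma-\gamma)^2dt\leq\frac{K\eps^2}{c\vee t_0}.
\end{equation}
For $\eps$ below a constant, all perturbed densities and remaining masses are thus at least half of the original ones. Lemma \ref{lem:alt} provides $\tilde P$. By \eqref{klpoint} and \eqref{hidebounds},
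\begin{equation}\label{kls}
\KL_1\leq K\eps^2t_0,\qquad\KL_2(c,s)\leq K\min\left\{\eps,\frac{\eps^2}{c\vee t_0}\right\}.
\end{equation}
The atoms at time $1$ contribute at most $K\eps^2t_0^2$ and $K\eps^2$, and are included in these bounds. For $t_0=0$ the first-phase law is unchanged, which proves the claim at the end of Section \ref{sec:ident}.

\emph{Step 2: from divergence to length.} Suppose that $\KL\leq2(1/2-\delta)^2$. By Pinsker's inequality, the total variation distance between the two laws of the data is at most $1/2-\delta$. Under $P$, a valid interval then contains both $\alpha$ and $\alpha+\eps$ with probability at least $1-2\delta-(1/2-\delta)$. Hence $\E|I|\geq(1/2-\delta)\eps$.

\emph{Step 3: the choice of $t_0$.} In part (1), \eqref{chain} and \eqref{kls} give $\KL\leq Km\eps$ for $t_0=0$, and $\KL\leq K\eps^2\sqrt{nm}$ for $t_0=\sqrt{m/n}$. Step 2 therefore applies when $\eps$ is a small multiple of either $m^{-1}$ or $(nm)^{-1/4}$. In part (2), take $t_0=m/n$. Since $b$ is bounded,
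\[
\KL\leq Km\eps^2+Km\eps^2\int_0^1\frac{dc}{c\vee t_0}\leq Km\eps^2\log(en/m),
\]
and Step 2 applies again.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nr}(2)]
Let $\varpi(t,c,s)$ be the true response probability of a dropout with $\min\{T,1\}=t$. First use \eqref{hide} with $t_0=0$, and keep $\varpi$. The result of a trace is then obtained from $\min\{T,1\}$ through the same random mechanism under both laws. Thus \eqref{kls} still holds, which gives a lower bound of order $m^{-1}$.

Next take $t_0=K_1\eps$ with $K_1$ large. Let $A(t,c,s)$ be the likelihood ratio of $\min\{T,1\}$ under $\tilde P$ with respect to $P$, given a dropout at time $c$ in cell $s$. By \eqref{hide} and \eqref{hidebounds}, $|A-1|\leq K/K_1+K\eps$. For large $K_1$ and small $\eps$, the function $\tilde\varpi=\varpi/A$ therefore takes values in $[\rho,1]$, and we use it as the response probability under $\tilde P$. The result of a trace now has exactly the same conditional law under $P$ and $\tilde P$. Hence $\KL=n\KL_1\leq KK_1n\eps^3$. Step 2 above applies with $\eps$ a small multiple of $n^{-1/3}$.
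\end{proof}

\section{Proof of Theorem \ref{thm:clt}}

Let $\mu=p\,\E[e^{\theta^\top V}\mid G=co]$, and let $\nu$ be the law of $V$ among compliers, tilted by $e^{\theta^\top V}$. For any function $A$ of the cell, the definition of $\omega$ and \ref{A1} give
\begin{equation}\label{cellid}
\E[\omega A(S)\mid V=v]=\PP(W=Z\mid V=v)\big[A(v^+)-\{1-\kappa(v)\}A(v^-)\big].
\end{equation}
Letting $t\downarrow0$ in \eqref{cellf} and \eqref{mix} shows that, for $A=a_0$, the bracket equals $\kappa(v)\lambda_0e^{\theta^\top v}$. Consequently,
\begin{equation}\label{nu}
\E[\omega a_0F(V)]=\lambda_0\mu\,\E_\nu F(V)
\end{equation}
for bounded $F$. In particular, $H^\circ=H-\E_\nu H$ and $\Gamma=\lambda_0\mu\int_0^U\mathrm{Cov}_\nu\{H(u,V),V\}\,du$. Below, expectations that involve $T$ or $\xi$ are taken under $P_n$.

\emph{Step 1: the weights.} The number of traces is binomial with mean
\[
nh^2\Big\{\E\int_0^Ub_0\,q(c,S)\,dc+o(1)\Big\},
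\]
and $nh^2=m\to\infty$. This proves the first claim. Given the full data of a subject, $\xi$ has mean one. Moreover, $\xi\leq K/h$ and $\E\xi^2\leq K$. Splitting failures into observed and concealed ones, and using \ref{C3}, we find for every bounded $A$ that
\begin{equation}\label{second}
h^{-1}\E\big[\xi^2A(T/h,S)\one(T<Uh)\big]\to\E\int_0^UA(u,S)\Big\{a_0+b_0\gamma_0\int_0^u\frac{dc}{q(c,S)}\Big\}du .
\end{equation}

\emph{Step 2: the mean.} Let $\bar F_n(t\mid v)$ be the survival function of compliers under $P_n$, and let $\lambda_n$ be their baseline hazard. By \eqref{abadie},
\[
\E\Psi_n(\vartheta)=p^2\int_0^U\lambda_n(hu)\,\E_{co}\Big[e^{\theta_n^\top V_i+\vartheta^\top V_j}\bar F_n(hu\mid V_i)\bar F_n(hu\mid V_j)\{H(u,V_i)-H(u,V_j)\}\Big]du .
\]
At $\vartheta=\theta_n$ the integrand is antisymmetric in $i$ and $j$, so $\E\Psi_n(\theta_n)=0$ exactly. The mean and its derivative converge uniformly on $\Theta$ to those of
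\[
\Psi(\vartheta)=p^2\lambda_0\int_0^U\E_{co}\big[e^{\theta^\top V_i+\vartheta^\top V_j}\{H(u,V_i)-H(u,V_j)\}\big]du,
\]
and $\partial\Psi(\theta)=-\mu\Gamma$.

\emph{Step 3: uniform convergence.} The summand of $\Psi_n$, and each of its derivatives of a fixed order, is bounded by $K\xi_i\xi_j\one(T_i<Uh)$. By Step 1, this bound has second moment $O(h)$. The usual variance bound for a $U$-statistic shows that $\Psi_n(\vartheta)$ and its derivatives have variance $O\{(nh)^{-1}\}$. By \eqref{sob}, $\Psi_n\to\Psi$ and $\partial\Psi_n\to\partial\Psi$ uniformly in probability.

\emph{Step 4: normality of the score.} Apply Hoeffding's decomposition to $\sqrt{nh}\,\Psi_n(\theta_n)$. The degenerate part has variance $O(1/n)$. The conditional mean of the summand given subject $j$ is bounded by $Kh\xi_j$, so its contribution has variance $O(h)$. By \eqref{abadie}, the conditional mean given subject $i$ is
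\[
\xi_i\omega_i\one(T_i<Uh)\{\mu H^\circ(T_i/h,V_i)+o(1)\},
\]
with a uniform remainder. These variables are independent, centered and bounded by $K/h$, and their sum is divided by $\sqrt{nh}$. The Lindeberg condition holds because $nh^3=(m^3/n)^{1/2}\to\infty$. By \eqref{second},
\[
\sqrt{nh}\,\Psi_n(\theta_n)\xrightarrow{\ d\ }\mathcal N(0,\mu^2\Omega),\qquad
\Omega=\E\int_0^U\omega^2H^\circ H^{\circ\top}\Big\{a_0+b_0\gamma_0\int_0^u\frac{dc}{q(c,S)}\Big\}du .
\]

\emph{Step 5: the estimator.} Steps 2--4 also apply to $\check\Psi_n$. Its limit is a positive function of $\vartheta$ times $\nabla\mathcal K(\theta)-\nabla\mathcal K(\vartheta)$, where $\mathcal K(\vartheta)=\log\E_{co}e^{\vartheta^\top V}$. By \ref{A3}, $\mathcal K$ has a positive definite Hessian. The limit therefore vanishes only at $\theta$ and has a nonsingular derivative there. Hence $\check\theta$ is consistent. Since $|\check\Psi_n(\check\theta)|\leq|\check\Psi_n(\theta_n)|$, it follows that $\check\theta-\theta_n=O_p\{(nh)^{-1/2}\}$. A Taylor expansion now gives
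\[
\hat\theta-\theta_n=(\mu\Gamma)^{-1}\Psi_n(\theta_n)+o_p\{(nh)^{-1/2}\}.
\]
Recall that $\sqrt{nh}=(nm)^{1/4}$. By Fubini's theorem, the first diagonal entry of $\Gamma^{-1}\Omega\Gamma^{-\top}$ is the stated variance. \qed

\section{Proof of Theorem \ref{thm:eff}}

By \eqref{nu} and \ref{A3}, the set $\mathcal F$ contains a function of the form $x_0^\top(v-\E_\nu V)\one(u\leq1)$ with $x_0\in\mathbb{R}^d$. Thus $\sigma^2<\infty$. The Cauchy--Schwarz inequality, applied to $\E\int\omega a_0FZ\,du=1$ over bounded ranges of $u$, does not by itself give $\sigma^2>0$. For this we use the following inequality, which is also the key to part (3).

\begin{lemma}\label{lem:ineq}
Let $w$ be bounded with bounded support in $[0,\infty)$, and let $y(c)=(\int_c^\infty w^2)^{1/2}$. Then
\[
\Big(\int_0^\infty|w|\Big)^2\leq2\,y(0)\int_0^\infty y .
\]
\end{lemma}

\begin{proof}
Almost everywhere, $w=0$ on $\{y=0\}$ and $w^2/y=-2y'$ on $\{y>0\}$. Hence $\int_{y>0}w^2/y=2y(0)$. Apply the Cauchy--Schwarz inequality to $|w|=\sqrt y\cdot|w|/\sqrt y$.
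\end{proof}

Note that $|\omega|$, $a_0$, $b_0$ and $\gamma_0$ are bounded above and below. For $F\in\mathcal F$, Lemma \ref{lem:ineq} therefore gives
\[
1\leq K\,\E\int_0^\infty|F|\,du\leq K\,\E\Big[\|F\|_0+\int_0^\infty\|F\|_c\,dc\Big]\leq K\sqrt{\mathcal V(F)},
\]
so that $\sigma^2>0$.

\begin{proof}[Proof of part (1)]
\emph{Step 1: duality.} Fix $U\geq1$. In this proof, $K$ does not depend on $U$. Let $\mathcal F_U$ be the linear space of bounded functions $F(u,v)$, $u\in[0,U]$, that are orthogonal in $L^2(du\otimes\nu)$ to the closed subspace
\[
\mathcal G=\{\eta(u)+\beta_1^\top x:\ \eta\in L^2[0,U],\ \beta_1\in\mathbb{R}^{d-1}\}.
\]
Put $\Upsilon(F)=\int_0^U\E[\omega a_0F(u,V)Z]\,du$. By \eqref{nu} and the definition of $\sigma$, we have $|\Upsilon(F)|\leq\sigma^{-1}\sqrt{\mathcal V(F)}$ on $\mathcal F_U$.

The quantity $\sqrt{\mathcal V(F)}$ is the norm of the pair $\big(\omega F(u,v),\ \omega\sqrt{\gamma_0}\,F(u,v)\one(u>c)\big)$ in
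\[
L^2(a_0\,du\,dP_S)\oplus L^1\big(b_0\,dc\,dP_S;\,L^2[0,U]\big).
\]
Here $P_S$ is the law of $S$, both $u$ and $c$ range over $[0,U]$, and the two norms are combined in the Euclidean way. For a finite measure, the dual of $L^1$ with values in a Hilbert space is $L^\infty$ with values in that space \citep[Section IV.1]{DU77}. The Hahn--Banach theorem therefore provides functions $\phi_1(u,s)$ and $\phi_2(c,u,s)$ with
\begin{equation}\label{dualnorm}
\mathcal I:=\E\int_0^Ua_0\,\phi_1(u,S)^2du+\sup_{c,s}\int_c^U\gamma_0(s)\phi_2(c,u,s)^2du\leq\sigma^{-2},
\end{equation}
such that $\Upsilon(F)=\int_0^U\E[\omega F(u,V)D(u,S)]\,du$ on $\mathcal F_U$, where
\[
D(u,s)=a_0(s)\phi_1(u,s)+b_0(s)\gamma_0(s)\int_0^u\phi_2(c,u,s)\,dc .
\]

Define
\[
D^*(u,v)=\frac{D(u,v^+)-\{1-\kappa(v)\}D(u,v^-)}{\kappa(v)\lambda_0e^{\theta^\top v}} .
\]
This function belongs to $L^2(du\otimes\nu)$. By \eqref{cellid} and \eqref{nu}, $D^*-z$ is orthogonal to $\mathcal F_U$. The orthogonal projection onto $\mathcal G$ maps bounded functions to bounded functions, so $\mathcal F_U$ is dense in $\mathcal G^\perp$. Thus, for some $\beta_1$ and $\eta$,
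\begin{equation}\label{tangent}
D^*(u,v)=z+\beta_1^\top x+\eta(u).
\end{equation}
By \eqref{dualnorm}, $\int_0^1\E_\nu[D^*(u,V)^2]\,du\leq K$. Hence $\mathrm{Var}_\nu(Z+\beta_1^\top X)\leq K$, and \ref{A3} gives $|\beta_1|\leq K$.

\emph{Step 2: truncation.} Truncate $\phi_2$, $\eta$ and $\phi_1(\cdot,v^-)$ at a high level. Then redefine $\phi_1(\cdot,v^+)$ so that \eqref{tangent} holds everywhere, with the same $\beta_1$. All functions are now bounded. The second term of $\mathcal I$ has not increased, and the first converges to its original value as the level grows, by dominated convergence. We may therefore assume that $\phi_1$, $\phi_2$ and $\eta$ are bounded, that \eqref{tangent} holds, and that $\mathcal I\leq\sigma^{-2}+1/U$.

\emph{Step 3: the alternatives.} Fix $\tau>0$ and let $\eps=\tau(nm)^{-1/4}$. Then
\[
nh\eps^2=\frac{m\eps^2}{h}=\tau^2,\qquad\frac\eps h=\tau\Big(\frac{n}{m^3}\Big)^{1/4}\to0 .
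\]
Put $\tilde\theta=\theta+\eps(1,\beta_1^\top)^\top$ and $\tilde\lambda(t)=\lambda(t)\{1+\eps\eta(t/h)\one(t\leq Uh)\}$. We change $f$ by
\begin{align*}
\Phi(t\mid v^-)&=\eps D(t/h,v^-)\one(t\leq Uh),\\
\Phi(t\mid v^+)&=\kappa(v)\{\tilde f_{co}(t\mid v)-f_{co}(t\mid v)\}+\{1-\kappa(v)\}\Phi(t\mid v^-),
\end{align*}
which preserves \eqref{mix}. By \ref{C3} and \eqref{tangent}, $\Phi(t\mid s)=\eps D(t/h,s)+o(\eps)$ uniformly over $s$ and $t\leq Uh$. For $t>Uh$ and large $n$ we have $|\Phi|\leq K\eps$, because $|\beta_1|\leq K$ and $\sup|\tilde\Lambda-\Lambda|=o(\eps)$.

For $t>Uh$, define $\tilde a$ and $\tilde\gamma$ by \eqref{hide} with $t_0=Uh$. For $t\leq Uh$, put
\[
\tilde\gamma(t\mid c,s)=\gamma(t\mid c,s)\Big\{1+\frac\eps h\,\phi_2(c/h,t/h,s)\Big\},\qquad
\tilde a=a+\Phi-\int_0^tb\,(\tilde\gamma-\gamma)\,dc .
\]
Then $\tilde f=f+\Phi$ on $(0,1)$. By the definition of $D$, uniformly over $t\leq Uh$,
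\[
\tilde a(t\mid s)-a(t\mid s)=\eps\,a_0(s)\phi_1(t/h,s)+o(\eps).
\]
Moreover, $\sup|\tilde\gamma-\gamma|=O(\eps/h)\to0$. The remaining masses $1-\int(a+b)$ and $1-\int\gamma$ change by $O(\eps h)$ and $O(\eps)$, respectively. For large $n$, Lemma \ref{lem:alt} thus provides a sequence $\tilde P_n$ that approaches $P$.

\emph{Step 4: the divergence.} All density ratios tend to one uniformly. The second bound in \eqref{klpoint} gives
\begin{align*}
\KL_1&\leq\frac{\eps^2h}{2}\Big\{\E\int_0^Ua_0\phi_1^2\,du+o(1)\Big\},\\
\sup_{c,s}\KL_2(c,s)&\leq\frac{\eps^2}{2h}\Big\{\sup_{c,s}\int_c^U\gamma_0\phi_2^2\,du+\frac KU+o(1)\Big\}.
\end{align*}
The term $K/U$ accounts for $t>Uh$, as in the last inequality of \eqref{hidebounds}. The atoms at time $1$ contribute $O(\eps^2h^2)$ and $O(\eps^2)$, which are absorbed in the remainders. By \eqref{chain}, every sequence of designs with at most $m$ traces satisfies
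\[
\limsup_{n\to\infty}\KL\leq\frac{\tau^2}{2}\Big(\sigma^{-2}+\frac KU\Big).
\]

\emph{Step 5: the variance.} Let $\bar\alpha$ be regular, and let the random variable $\Xi$ have its limit law. Then $(nm)^{1/4}(\bar\alpha-\alpha)$ converges in law to $\Xi$ under $P$ and to $\Xi+\tau$ under $\tilde P_n$. By Jensen's inequality, $\KL\geq\E_PA-\log\E_{\tilde P_n}e^A$ for every bounded statistic $A$. Letting $n\to\infty$ and then $U\to\infty$, we obtain
\[
\E\,\varphi(\Xi)-\log\E\,e^{\varphi(\Xi+\tau)}\leq\frac{\tau^2}{2\sigma^2}
\]
for every bounded continuous function $\varphi$.

Let $\varphi_j(x)=j\tanh(x/j)$, and take $\varphi=-\tau\sigma^{-2}\{\varphi_j-\E\varphi_j(\Xi)\}$. Dividing by $\tau^2$ and letting $\tau\downarrow0$ yields
\[
\frac{\E\varphi_j'(\Xi)}{\sigma^2}-\frac{\mathrm{Var}\,\varphi_j(\Xi)}{2\sigma^4}\leq\frac1{2\sigma^2}.
\]
Since $\varphi_j$ is $1$-Lipschitz, $\mathrm{Var}\,\varphi_j(\Xi)\leq\mathrm{Var}\,\Xi$. Also $\E\varphi_j'(\Xi)\to1$ as $j\to\infty$. Hence $\mathrm{Var}\,\Xi\geq\sigma^2$.
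\end{proof}

\begin{proof}[Proof of part (2)]
Choose $F\in\mathcal F$ with $\mathcal V(F)<\sigma^2+\eta$, and let $U$ be such that $F$ vanishes for $u>U$. Let $H(u,v)=(F(u,v),\,x^\top\one(u\leq U))^\top$. The first row of $\Gamma$ is $(1,0,\dots,0)$, and its lower right block is $U\lambda_0\mu\,\mathrm{Cov}_\nu(X)$. Hence $\Gamma$ is nonsingular, and the first coordinate of $\Gamma^{-1}H^\circ$ is $F$.

For small $\eta'>0$, take $q(c,s)$ proportional to $|\omega|\sqrt{\gamma_0}\,\|F\|_c+\eta'$, scaled so that $\E\int_0^Ub_0q\,dc=1-\eta'$. By Theorem \ref{thm:clt}, the limit of $m$ traces is reached with probability tending to zero, and the estimator is regular. As $\eta'\downarrow0$, its asymptotic variance tends to $\mathcal V(F)$.
\end{proof}

\begin{proof}[Proof of part (3)]
Without covariates, \eqref{nu} gives $\E[\omega a_0\one(Z=z)]=p\,\pi_z\lambda_0e^{\alpha z}$. The members of $\mathcal F$ are therefore the functions
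\[
F(u,z)=\frac{(2z-1)\,w(u)}{p\,\pi_z\lambda_0e^{\alpha z}},\qquad\int_0^\infty w=1,
\]
with $w$ bounded and of bounded support. Since $|\omega|/\pi_Z=1/\pi_W$, we have $|\omega F|=\varrho|w|$. With $y$ as in Lemma \ref{lem:ineq},
\[
\mathcal V(F)=\sigma_1^2\,y(0)^2+\sigma_2^2\Big(\int_0^\infty y\Big)^2\geq2\sigma_1\sigma_2\,y(0)\int_0^\infty y\geq\sigma_1\sigma_2 .
\]

The stated $H$ corresponds to $w(u)=\zeta e^{-\zeta u}\one(u\leq U)/(1-e^{-\zeta U})$, for which
\[
y(c)^2\leq\frac{\zeta e^{-2\zeta c}}{2(1-e^{-\zeta U})^2}.
\]
The stated $q$ satisfies $\E\int_0^Ub_0q\,dc=1-e^{-\zeta U}<1$, so the budget is respected with probability tending to one. Both $\mathcal V(F)$ and the variance in Theorem \ref{thm:clt} are then at most
\[
\frac{1}{(1-e^{-\zeta U})^2}\left(\frac{\sigma_1^2\zeta}{2}+\frac{\sigma_2^2}{2\zeta}\right)=\frac{\sigma_1\sigma_2}{(1-e^{-\zeta U})^2}.
\]
Letting $U\to\infty$ completes the proof.
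\end{proof}

\end{document}
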